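# Sharp Limits for Identifiability of Additive Noise Models Using Decomposable Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Gaussian directed acyclic graph (DAG) with nearly equal error variances can be recovered by sorting conditional variances. Several recent approaches seek the same guarantee from a criterion that compares whole graphs, such as least squares or weak majorization. In this paper, we determine when any decomposable score can provide it. Suppose that nonzero coefficients have magnitude at least $b\le1/\sqrt2$ and that error variances differ by a factor of at most $\kappa$. We prove that a decomposable score identifying the DAG in every dimension exists if and only if $\kappa=1$ or $\kappa<4b^2$. The impossibility needs no regularity of the score, and it persists when the Markov equivalence class is known. For $b<1/2$ and $p$ variables, every locally bounded score tolerates only $\kappa=1+O(p^{-1/2})$, and least squares attains this rate. We also show that weak majorization does not generalize the sorting conditions, and that testing it is coNP-complete.

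## 1 Introduction

Observational data rarely determine a causal graph without further assumptions. Conditional independences determine at most its Markov equivalence class (Verma and Pearl, 1990; Chickering, 2002). In linear Gaussian models, the remaining edges can be oriented only by restricting the parameters.

The best studied restriction is equality of the error variances (Peters and Bühlmann, 2014). Exact equality is seldom plausible, so it matters that it can be relaxed. Ghoshal and Honorio (2018), Chen et al. (2019) and Park (2020) recover the graph by sorting conditional variances. Their conditions allow the error variances to differ by a factor that does not depend on the dimension.

A second approach minimizes a score over graphs. Standard search methods require the score to be *decomposable*, that is, a sum of terms that each involve one node and its parents. Least squares is the main example (Loh and Bühlmann, 2014; Zheng et al., 2018; Aragam et al., 2019).

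Several works connect the two approaches. Rajendran et al. (2021) interpret sorting as greedy score minimization. Chang et al. (2024) ask for which unequal variances least squares stays correct, and Chang and Kim (2025) prove that it does for weakly increasing ones. Dallakyan and Ni (2024) assume that the conditional variances of the causal ordering are weakly majorized by those of every other ordering. They state that this generalizes the sorting conditions, and they leave open how to test it in high dimensions.

Particular scores are known to fail under unequal variances (Loh and Bühlmann, 2014; Reisach et al., 2021; Ng et al., 2024). The closest quantitative result is Theorem 9 of Loh and Bühlmann (2014): least squares is correct for variance ratios below $1+\xi/p$, where $\xi$ is a model-specific gap. These results leave open whether a better designed score could match sorting.

In this paper, we show that none can. Our main result, Theorem 3.2, gives the exact boundary of what decomposable scores identify. Theorem 4.1 gives the optimal dependence on the dimension. Section 5 gives a counterexample to the generalization stated by Dallakyan and Ni and shows that their testing problem is coNP-complete. Table 1 summarizes the rates. All results concern population covariance matrices.

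| Criterion | Tolerated $\log\kappa$ |
|---|---|
| Sorting (known) | any value below $\log(1+b^2)$ |
| Best fixed, locally bounded decomposable score | $\Theta(p^{-1/2})$ |
| Weak majorization | $\Theta(p^{-1})$ |

*Table 1. Worst-case tolerance to unequal error variances, for fixed $b<1/2$.*

## 2 Preliminaries

We consider the linear Gaussian structural equation model (SEM)
$$X_j=\sum_{k\in\mathrm{pa}(j)}\beta_{jk}X_k+\varepsilon_j,\qquad \varepsilon_j\sim N(0,x_j)\ \text{independent},$$
with DAG $G$, positive error variances $\boldsymbol x=(x_1,\dots,x_p)$ and covariance matrix $\Sigma$. Let $\mathcal M_p(b,\kappa)$ be the class of models with $|\beta_{jk}|\ge b$ on every edge and $x_{\max}\le\kappa x_{\min}$. Write $\mathcal M(b,\kappa)=\bigcup_p\mathcal M_p(b,\kappa)$. Negative results for this class extend to every class of additive noise models that contains it.

Given an ordering $\rho$, regress each variable on its predecessors. Let $\boldsymbol y_\rho$ be the vector of residual variances, and let $G_\rho$ be the DAG of nonzero coefficients. Then $G_\rho=G$ exactly when $\rho$ is topological. For every $\rho$,
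$$\prod_j y_{\rho,j}=\det\Sigma=\prod_j x_j. \tag{1}$$

A set of nodes is **ancestral** if it contains the parents of its members. The next lemma is essentially due to Chen et al. (2019) and Ghoshal and Honorio (2018). Appendix A recalls the proof.

**Lemma 2.1.** *Let $A$ be an ancestral set of a model in $\mathcal M(b,\kappa)$.*

*(a) If $j\notin A$ has a parent outside $A$, then $\operatorname{var}(X_j\mid X_A)\ge(1+b^2)x_{\min}$.*

*(b) If $j\in A$ has a child in $A$, then $\operatorname{var}(X_j\mid X_{A\setminus j})\le x_{\max}/(1+b^2)$.*

*(c) If $\rho$ is not topological, then $\max_j y_{\rho,j}\ge(1+b^2)x_{\min}$.*

For a topological ordering $1,\dots,p$, the **sorting conditions** of Park (2020) are
$$x_j<\operatorname{var}(X_k\mid X_1,\dots,X_{j-1}),\qquad x_j>\operatorname{var}(X_l\mid X_{\{1,\dots,j\}\setminus l}) \tag{2}$$
for all descendants $k$ and ancestors $l$ of $j$. By Lemma 2.1, both hold throughout $\mathcal M(b,\kappa)$ when $\kappa<1+b^2$. Repeatedly selecting the smallest conditional variance then recovers $G$ in polynomial time.

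### 2.1 Decomposable scores and majorization

**Definition 2.2.** A **decomposable score** assigns to each DAG $H$ the value
$$S(H)=\sum_j s\big(j\mid\mathrm{pa}_H(j)\big).$$
Here $s(j\mid P)$ is an arbitrary real function of the covariance matrix of $(X_j,X_P)$ that is invariant under reordering $P$. The score **identifies** a class if, for every model in it, $S(G)<S(G_\rho)$ whenever $G_\rho\ne G$.

A centered Gaussian law is determined by its covariance matrix. The definition therefore covers every nodewise loss, entropy or dependence measure, together with any nodewise penalty on edges or coefficients. The **power scores** are
$$S_t(H)=\sum_j\operatorname{var}\big(X_j\mid X_{\mathrm{pa}_H(j)}\big)^t,\qquad t>0.$$
Least squares is $S_1$, and Dallakyan and Ni minimize $\sqrt{S_2}$.

We write $\boldsymbol x\prec_w\boldsymbol y$ if, for every $k$, the sum of the $k$ largest entries of $\boldsymbol x$ is at most that of $\boldsymbol y$.

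**Assumption 1** (Dallakyan and Ni, 2024). $\boldsymbol x\prec_w\boldsymbol y_\rho$ for every ordering $\rho$.

Equivalently, $G$ minimizes $\sum_j\phi(y_{\rho,j})$ for every increasing convex $\phi$ (Marshall et al., 2011, 4.B.2). The assumption thus says that a whole family of decomposable scores agrees on the true graph.

## 3 Identifiability via Decomposable Scores

To build intuition, we start with graphs in which every node has at most one parent. There a suitable score does match sorting, as we prove in Appendix B.

**Proposition 3.1.** *If $\kappa<1+b^2$, the score $s(j\mid P)=|P|+\mathbf 1(P=\emptyset)\Sigma_{jj}$ identifies the models in $\mathcal M(b,\kappa)$ of in-degree at most one.*

No family of such chains or trees can therefore rule out all scores. Our main theorem shows that a second parent is enough to do so. Its proof is in Appendix C.

**Theorem 3.2.** *Let $0<b\le1/\sqrt2$ and $\kappa\ge1$. A decomposable score that identifies $\mathcal M(b,\kappa)$ exists if and only if*
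$$\kappa=1\qquad\text{or}\qquad\kappa<4b^2 .$$
*In all other cases, for every decomposable score there is a model in $\mathcal M(b,\kappa)$ of in-degree at most two, and a Markov equivalent $G_\rho\neq G$, with $S(G_\rho)\le S(G)$.*

For $b\le1/2$, scores can thus exploit equal variances, but no fixed neighborhood of them. Sorting succeeds on the same class for all $\kappa<1+b^2$.

The idea is as follows. If a block of a model can be repeated arbitrarily often, reversing it cannot lower the score of a correct criterion. We construct finitely many such blocks and one four-node model. Taken together, they contain exactly the same local terms before and after reversal. Hence the score cannot strictly prefer the truth in the four-node model.

The repetition step is that of cyclic monotonicity (Rockafellar, 1966). The blocks draw on the time reversibility of Gaussian chains (Weiss, 1975) and on covered edge reversals (Chickering, 1995).

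The score that works for $\kappa<4b^2$ simply counts small coefficients. A score that is valid for all equal-variance models fails even when every edge is strong, as we show in Appendix D.

**Corollary 3.3.** *Let $S$ be any decomposable score that identifies $\mathcal M(1/4,1)$, and let $b<1<\kappa$. For all large even $p$, there is a directed path model in $\mathcal M_p(b,\kappa)$ for which every minimizer of $S$ over the Markov equivalence class reverses at least $p-2$ of the $p-1$ edges.*

## 4 Least squares as a rate-optimal score

We now fix the dimension and ask how large $\kappa$ can be. Let $b<1/2$ and $w=\min(1/16,\,1-4b^2)$. Two margins of a score $S$ enter the answer.

- $R$ is the supremum of $S(2\to1)-S(1\to2)$ over two-node models $1\to2$ with a positive coefficient, $x_1=x_2\in[1/3,2]$ and $\Sigma_{22}\in[1/(2w),2/w]$.
- $\mu$ is the increase in $S$ from reversing one edge of a four-node equal-variance model that depends only on $b$. It is defined in (5).

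We call $S$ **locally bounded** if $s$ is bounded on compact sets of positive definite matrices. In that case $R<\infty$.

**Theorem 4.1.** *Let $0<b<1/2$, $1<\kappa\le2$ and $p\ge4$.*

*(a) If a decomposable score identifies $\mathcal M_p(b,\kappa)$, then $\mu>0$ and*
$$\log\kappa\le 11\sqrt{\frac{\max(1,R/\mu)}{p}} .$$

*(b) Every power score identifies $\mathcal M_p(b,\kappa)$ if $\log\kappa<\log(1+b^2)/\sqrt p$.*

*(c) The score $S_t$ identifies $\mathcal M_p(b,\kappa)$ if $p^{1/t}\kappa<1+b^2$.*

Appendix E contains the proof. Part (b) improves the order $1/p$ that the bound of Loh and Bühlmann gives uniformly over this class. By part (a), no fixed locally bounded score improves on least squares by more than a constant factor.

**Remark 4.2.** Part (a) allows the score to depend on $p$, $b$ and $\kappa$. A score that depends on node labels is covered after averaging over the $p!$ relabelings, which preserves identification. To tolerate a fixed $\kappa>1$, a score must make $R/\mu$ grow at least linearly in $p$.

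For $S_t$ with $t\ge1$, we have $R\le(2/w)^t$ and $\mu=2^t+2^{-t}-2\ge1/2$. So for fixed $\kappa\in(1,1+b^2)$, an exponent of order $\log p$ is necessary among these scores. By part (c), it is also sufficient.

**Remark 4.3.** The scale of the errors must be unknown for these results to hold. If all $x_j$ lie in $[1,\kappa]$ with $\kappa<1+b^2$, counting the residual variances above $\kappa$ identifies $G$. Only a bounded range of scales is needed, however: every error variance in Appendix C lies in $[1/3,3]$.

## 5 Weak majorization as a restrictive condition

Theorem 4.1 of Dallakyan and Ni (2024) states that (2) implies Assumption 1. The following toy example shows that it does not.

Take a path on $p=2N+2$ nodes with $X_1=\varepsilon_1$, $X_2=X_1+\varepsilon_2$ and $x_1=x_2=1$. For $1<q\le1.1$ and $i=1,\dots,N$, let
$$\begin{aligned}
X_{2i+1}&=\sqrt{q/2}\;X_{2i}+\varepsilon_{2i+1}, & x_{2i+1}&=q,\\
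X_{2i+2}&=\sqrt{(2q-1)/(2q^2)}\;X_{2i+1}+\varepsilon_{2i+2}, & x_{2i+2}&=1/q.
\end{aligned} \tag{3}$$
This model lies in $\mathcal M(0.7,q^2)$. Since $q^2\le1.21<1.49$, both conditions in (2) hold.

The marginal variances are $1,2,2q,2,\dots,2q,2$. For $j<p$, the reversed ordering has $y_{\rho,j}=x_{j+1}\Sigma_{jj}/\Sigma_{j+1,j+1}$. Therefore
$$\boldsymbol y_\rho=(1/2,1,\dots,1,2).$$
The $N$ largest entries sum to $Nq$ for $\boldsymbol x$ and to $N+1$ for $\boldsymbol y_\rho$. Assumption 1 fails as soon as $N(q-1)>1$, for instance when $q=1.1$ and $p=24$. Appendix F shows that this order is exact.

**Proposition 5.1.** *Let $0<b\le0.7$. Assumption 1 holds throughout $\mathcal M_p(b,\kappa)$ if $\kappa\le1+\{b^2-\log(1+b^2)\}/p$. It fails for some member if $p\ge42$ and $\kappa\ge1+10/p$.*

### 5.1 Computational details

Dallakyan and Ni check Assumption 1 by enumerating all orderings. Unless P = NP, no polynomial-time method can replace this. The reduction is given in Appendix G.

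**Theorem 5.2.** *Deciding whether a linear Gaussian SEM with rational parameters satisfies Assumption 1 is coNP-complete. This remains true for models that satisfy the first condition in (2).*

## 6 Conclusion and Discussion

We have shown that sorting conditional variances identifies classes of models that no decomposable score identifies. The obstruction comes from adding local terms, so changing the loss or the penalty does not remove it. Among fixed, locally bounded scores, least squares already has the optimal tolerance rate. Doing better requires further input, such as the dimension or the scale of the errors.

One question left open concerns scores whose terms see a neighborhood of bounded radius. Such terms can compare the error variances of adjacent nodes, and our cancellation does not apply to them.

## References

Aragam, B., Amini, A. and Zhou, Q. (2019). Globally optimal score-based learning of directed acyclic graphs in high-dimensions. *NeurIPS*.

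Chang, H., Cai, J. J. and Zhou, Q. (2024). Order-based structure learning without score equivalence. *Biometrika* 111, 551–572.

Chang, H. and Kim, J. (2025). Identifiability of the minimum-trace directed acyclic graph and hill climbing algorithms without strict local optima under weakly increasing error variances. arXiv:2508.05706.

Chen, W., Drton, M. and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika* 106, 973–980.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *UAI*.

Chickering, D. M. (2002). Optimal structure identification with greedy search. *JMLR* 3, 507–554.

Dallakyan, A. and Ni, Y. (2024). Generalized criterion for identifiability of additive noise models using majorization. arXiv:2404.05148.

Ghoshal, A. and Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*.

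Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103.

Loh, P.-L. and Bühlmann, P. (2014). High-dimensional learning of linear causal networks via inverse covariance estimation. *JMLR* 15.

Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.

Ng, I., Huang, B. and Zhang, K. (2024). Structure learning with continuous optimization: a sober look and beyond. *CLeaR*.

Park, G. (2020). Identifiability of additive noise models using conditional variances. *JMLR* 21.

Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika* 101, 219–228.

Rajendran, G., Kivva, B., Gao, M. and Aragam, B. (2021). Structure learning in polynomial time: greedy algorithms, Bregman information, and exponential families. *NeurIPS*.

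Reisach, A. G., Seiler, C. and Weichwald, S. (2021). Beware of the simulated DAG! Causal discovery benchmarks may be easy to game. *NeurIPS*.

Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. *Pacific J. Math.* 17, 497–510.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.

Weiss, G. (1975). Time-reversibility of linear stochastic processes. *J. Appl. Probab.* 12, 831–836.

Zheng, X., Aragam, B., Ravikumar, P. and Xing, E. P. (2018). DAGs with NO TEARS: continuous optimization for structure learning. *NeurIPS*.

## A Proof of Lemma 2.1

**Proof of a.** Conditioning on $X_A$ is the same as conditioning on $\varepsilon_A$. Let $k$ be the last parent of $j$ outside $A$ in a topological ordering. The descendants of $k$ lie outside $A$ and come after $k$, so none is a parent of $j$. The coefficient of $\varepsilon_k$ in $X_j$ is therefore $\beta_{jk}$. Hence $\operatorname{var}(X_j\mid X_A)\ge x_j+\beta_{jk}^2x_k$.

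**Proof of b.** The vector $X_A$ follows the SEM restricted to $A$. So $\Theta=\Sigma_{A,A}^{-1}$ satisfies
$$\frac1{\operatorname{var}(X_j\mid X_{A\setminus j})}=\Theta_{jj}=\frac1{x_j}+\sum_{c\in A}\frac{\beta_{cj}^2}{x_c}\ge\frac{1+b^2}{x_{\max}}. \tag{4}$$

**Proof of c.** Take the first node in $\rho$ that is not preceded by all of its parents. Its predecessors form an ancestral set, and (a) applies. ∎

## B Proof of Proposition 3.1

Different components of $G$ are independent, so $G_\rho$ has no edge between them. We may therefore assume that $G$ is a rooted tree on $p$ nodes.

Any two variables are correlated, so every node except the first has a parent in $G_\rho$. If $f$ is the first node, it follows that $S(G_\rho)\ge p-1+\Sigma_{ff}$. By Lemma 2.1(a) with $A=\emptyset$, the root has strictly the smallest variance.

Thus $S(G_\rho)\le S(G)$ forces $G_\rho$ to be a tree with the same root and in-degree at most one. The skeleton of such a tree is the off-diagonal support of $\Sigma^{-1}$. The two trees share their skeleton and root, so they coincide. ∎

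## C Proof of Theorem 3.2

### C.1 Existence

If $\kappa=1$, least squares identifies the class by (1), the arithmetic–geometric mean inequality and Lemma 2.1(c).

If $\kappa<4b^2$, let $s(j\mid P)$ count the coefficients of magnitude less than $b$ in the regression of $X_j$ on $X_P$. Then $S(G)=0$.

Let $\rho$ be non-topological, and let $j$ be the last node in $\rho$ that is preceded by one of its children. Then $j$ and its predecessors form an ancestral set $A$. Let $c$ be the last child of $j$ in $A$ in a topological ordering. The nodes $j$ and $c$ have no common child in $A$, so $\Theta=\Sigma_{A,A}^{-1}$ has $\Theta_{jc}=-\beta_{cj}/x_c\ne0$. Hence $c\to j$ is an edge of $G_\rho$. By (4), its coefficient has magnitude
$$\frac{|\Theta_{jc}|}{\Theta_{jj}}\le\frac{|\beta_{cj}|}{x_c/x_j+\beta_{cj}^2}\le\frac12\sqrt{\frac{x_j}{x_c}}\le\frac{\sqrt\kappa}2<b .$$
Therefore $S(G_\rho)\ge1$.

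### C.2 Links and loops

For the rest of this appendix, let $\kappa>1$ and $\kappa\ge4b^2$. Suppose that $S$ strictly prefers $G$ to every Markov equivalent $G_\rho\ne G$, for all models in $\mathcal M(b,\kappa)$ of in-degree at most two. We derive a contradiction.

A **link** is a Gaussian vector of two or three variables with a *forward* and a *backward* ordering. All regression coefficients in both orderings are required to be nonzero. The forward ordering starts at the *entry*, and the backward ordering starts at a different variable, the *exit*. The **value** of a link is the score of its backward DAG minus the score of its forward DAG.

Consider a sequence of links in which each exit has the same variance as the next entry. Identify these pairs of variables. Define the joint density as the product of the link densities divided by the product of the densities of the shared variables.

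This density factorizes both along the forward orderings and along the backward orderings, and each regression is the one inside the corresponding link. Call the two resulting DAGs $G$ and $G_\rho$. They have the same skeleton and no v-structures, so they are Markov equivalent.

The score of either DAG is the sum of its link scores minus one term $s(j\mid\emptyset)$ for each shared variable $j$. Consequently, **$S(G_\rho)-S(G)$ is the sum of the values of the links.**

A **loop** is such a sequence whose last exit has the same variance as its first entry. Its value $\Delta$ is the sum of the values of its links.

Let $e(u,v,z)$ be the two-variable link with entry variance $u$, exit variance $v$, forward error variance $z<v$ and positive correlation. Its squared forward coefficient is $(v-z)/u$, and its backward error variance is $zu/v$. Its value $g(u,v,z)$ therefore satisfies
$$g(v,u,zu/v)=-g(u,v,z).$$

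### C.3 A triangle

If $b<1/2$, put $\alpha=\gamma=1$. Otherwise put $\alpha=4b^2$ and $\gamma=\min(\alpha\kappa,3)$. In both cases,
$$\max(1,4b^2)=\alpha\le\min(2,\kappa),\qquad \alpha\le\gamma\le\min(\alpha\kappa,3),\qquad\gamma>4b^2.$$
Choose $w\in(0,1/16]$ with $(1-w)\gamma\ge4b^2$. Set $v_0=\gamma/(2w)\ge8$ and $\tau=2\sqrt{(1-w)/\gamma}$, so that $1<\tau\le2/\sqrt\alpha$. Define
$$A\sim N(0,v_0),\qquad C=5A+\varepsilon_C,\qquad D=\Big(\tau-\frac5{\sqrt\alpha}\Big)A+\frac C{\sqrt\alpha}+\varepsilon_D,$$
with $\operatorname{var}(\varepsilon_C)=\alpha$ and $\operatorname{var}(\varepsilon_D)=1$.

Then $D=\tau A+\varepsilon_C/\sqrt\alpha+\varepsilon_D$ and $\operatorname{var}(D)=2/w$. Direct calculation gives Table 2, in which every coefficient has magnitude at least $b$.

| Regression | Coefficients | Error variance |
|---|---|---|
| $C$ on $A$ | $5$ | $\alpha$ |
| $D$ on $A,C$ | $\tau-5/\sqrt\alpha,\ \ 1/\sqrt\alpha$ | $1$ |
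| $D$ on $A$ | $\tau$ | $2$ |
| $A$ on $D$ | $\sqrt{(1-w)\gamma}/2$ | $\gamma/2$ |
| $C$ on $A,D$ | $5-\tau\sqrt\alpha/2,\ \ \sqrt\alpha/2$ | $\alpha/2$ |

*Table 2. Regressions in the triangle.*

Write $T(\cdot)$ for the score of the complete DAG on these three variables in a given ordering.

Add a source $Z\sim N(0,1)$, and let $A=\sqrt{v_0-1}\,Z+\varepsilon_A$ with $\operatorname{var}(\varepsilon_A)=1$. The resulting four-node model has ordering $(Z,A,C,D)$ and lies in $\mathcal M(b,\alpha)\subseteq\mathcal M(b,\kappa)$. Exchanging $C$ and $D$ gives a Markov equivalent DAG, so
$$\mu:=T(A,D,C)-T(A,C,D)>0. \tag{5}$$

### C.4 Three kinds of loops

Choose an integer $K\ge4$ such that $q=(4/\gamma)^{1/K}$ satisfies $q^2\le\kappa$. Note that $1<q\le\sqrt2$. Put
$$v_i=v_0q^i,\qquad z_m=(\gamma/2)\,q^m,$$
so that $v_K=\operatorname{var}(D)$ and $z_K=2$.

For $1\le i\le K$ and $0\le m\le K+1$, let $g_{i,m}$ be the value of the *rising* link $e(v_{i-1},v_i,z_m)$. Its reverse is the *falling* link $e(v_i,v_{i-1},z_{m-1})$, which has value $-g_{i,m}$.

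In each of these links, the error variance is at most $2/v_0\le4w$ times the exit variance. The squared coefficient is therefore at least
$$(1-4w)/q\ge\tfrac12\ge b^2. \tag{6}$$

**Loop $L_1$.** Start with the triangle, using the forward ordering $(D,A,C)$ and the backward ordering $(A,C,D)$. Then rise from $v_0$ to $v_K$ with error variance $z_0$. The forward error variances are $\gamma/2$ and $\alpha/2$, and
$$\Delta(L_1)=T(A,C,D)-T(D,A,C)+\sum_{i=1}^Kg_{i,0}.$$

**Loop $L_2$.** Start with $e(v_0,v_K,2)$, which is the pair $(A,D)$. Then fall from $v_K$ to $v_0$ with error variance $z_K$. All forward error variances equal $2$. The term $s(C\mid A,D)$ is common to $T(D,A,C)$ and $T(A,D,C)$, so
$$\Delta(L_2)=T(D,A,C)-T(A,D,C)-\sum_{i=1}^Kg_{i,K+1}.$$

**Loops $L_{i,m}$**, for $1\le i\le K$ and $0\le m\le K$. Rise from $v_{i-1}$ to $v_i$ with error variance $z_{m+1}$, and fall back with error variance $z_{m-1}$. The ratio of the two error variances is $q^2$, and
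$$\Delta(L_{i,m})=g_{i,m+1}-g_{i,m}.$$

When we sum over all these loops, every $g_{i,m}$ cancels. This leaves
$$\sum_L\Delta(L)=T(A,C,D)-T(A,D,C)=-\mu<0. \tag{7}$$

### C.5 Repetition

In each loop $L$, the forward coefficients have magnitude at least $b$, and the forward error variances have ratio at most $\kappa$. Let $z\in[1/3,2]$ be the smallest of these variances, and let $u\in[v_0,v_K]$ be the entry variance of $L$.

Join $e(z,u,z)$ to $N$ copies of $L$. The source has variance $z$, and the first squared coefficient is $(u-z)/z\ge3$. The forward model thus lies in $\mathcal M(b,\kappa)$ and has in-degree at most two. By our supposition,
$$g(z,u,z)+N\Delta(L)>0 \tag{8}$$
for every $N\ge0$. Letting $N\to\infty$ gives $\Delta(L)\ge0$ for every loop. This contradicts (7). ∎

## D Proof of Corollary 3.3

Use the construction above with $\alpha=\gamma=1$. Take $w\le1/16$ small and $K\ge4$ large, so that $(1-4w)/q\ge b^2$ and $q^2\le\kappa$.

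The four-node model and the models built from $L_1$ and $L_2$ lie in $\mathcal M(1/4,1)$. Hence $\mu>0$, $\Delta(L_1)\ge0$ and $\Delta(L_2)\ge0$. By (7), some $L=L_{i,m}$ has $\Delta(L)<0$.

The model built from $N$ copies of $L$ is a path on $p=2N+2$ nodes. By the coefficient bound preceding (6), it lies in $\mathcal M_p(b,\kappa)$. Its Markov equivalence class consists of the orientations away from a root $r\in\{1,\dots,p\}$. Relative to the truth $r=1$, such an orientation changes the score by the sum of the values of the first $r-1$ links.

For $2\le r\le p-2$, moving the root to $r+2$ changes the score by $\Delta(L)<0$. For large $N$, the root $p$ also beats the root $1$. Every minimizer therefore has $r\ge p-1$. ∎

## E Proof of Theorem 4.1

**Proof of a.** Use Appendix C with $\alpha=\gamma=1$, with $w$ as in Section 4, and with $K=\lceil\log16/\log\kappa\rceil$. Then $q^2\le\kappa$ and $4\le K\le\log32/\log\kappa$.

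A model on fewer than $p$ nodes can be padded with isolated nodes whose variance is one of its error variances. This changes no score difference. Hence (5) holds. So does (8) whenever $2+Nn_L\le p$, where $n_L$ is the number of nodes added by one copy of $L$. Taking $N=0$ shows that $R>0$.

The three kinds of loops have $n_L=K+2$, $K+1$ and $2$, respectively. Thus
$$\sum_Ln_L=2K^2+4K+3\le3.2K^2.$$

Suppose that $p\ge K+4$. In (8), take $N=\lfloor(p-2)/n_L\rfloor\ge(p-2)/(2n_L)$. Since $g(z,u,z)\le R$, we obtain $-\Delta(L)\le2n_LR/(p-2)$. By (7) and $p\ge8$,
$$\mu\le\frac{6.4K^2R}{p-2}\le\frac{9K^2R}{p}.$$
If instead $p<K+4$, then $p\le9K^2$. In both cases $p\le9K^2\max(1,R/\mu)$. The claim follows because $3\log32<11$.

**Proof of b.** Rescaling all variables by one constant preserves comparisons of $S_t$, so let $x_{\min}=1$. The function $\psi(a)=e^{ta}-1-ta$ is nonnegative, and it is strictly increasing for $a\ge0$. Its power series shows that $p\,\psi(a/\sqrt p)\le\psi(a)$ for $a\ge0$.

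For non-topological $\rho$, equation (1) and Lemma 2.1(c) give
$$S_t(G_\rho)-S_t(G)=\sum_j\psi(\log y_{\rho,j})-\sum_j\psi(\log x_j)\ge\psi\big(\log(1+b^2)\big)-p\,\psi(\log\kappa)>0.$$

**Proof of c.** With the same scaling, $S_t(G_\rho)\ge(1+b^2)^t>p\kappa^t\ge S_t(G)$. ∎

## F Proof of Proposition 5.1

Let $x_{\min}=1$. A topological ordering has $\boldsymbol y_\rho=\boldsymbol x$. For any other ordering, (1) gives $\sum_j\log y_{\rho,j}\ge0$. By Lemma 2.1(c),
$$\sum_jy_{\rho,j}\ge p+\sum_j\big(y_{\rho,j}-1-\log y_{\rho,j}\big)\ge p+b^2-\log(1+b^2)\ge p\kappa.$$
The $k$ largest entries of $\boldsymbol y_\rho$ thus sum to at least $k\kappa$, which proves $\boldsymbol x\prec_w\boldsymbol y_\rho$.

For the second claim, use (3) with $N=\lfloor(p-2)/2\rfloor\ge20$ and $q=1+2/N$. If $p$ is odd, add an isolated node of variance one. Then $N(q-1)=2>1$ and $q^2\le1+4.2/N\le1+10/p$. ∎

## G Proof of Theorem 5.2

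A violating ordering can be checked in polynomial time, so the problem is in coNP. For hardness, we reduce from deciding whether a graph on $n$ vertices has an independent set of size $k$, where $1\le k\le n$ (Karp, 1972).

Put $M=n+2$ and $\delta=1/(64M^3)$. Choose a rational $\lambda>1$ with $O(\log n)$ bits such that
$$\tfrac34k-\tfrac12\le\lambda^2-1\le\tfrac34k-\tfrac14 .$$
Let $H_1,\dots,H_n,\xi$ be standard normal, and let $\eta_0,\dots,\eta_n$ be $N(0,\delta)$, all independent. The observed variables are the $H_v$ together with
$$Y=\xi+M\sum_vH_v,\qquad Z=\lambda\xi+\eta_0,\qquad W_v=\tfrac12H_v+M\Big(\xi+\sum_{u\sim v}H_u\Big)+\eta_v,$$
where $u\sim v$ denotes adjacency.

Substituting $\xi=Y-M\sum_vH_v$ gives an SEM. Any ordering that lists the $H_v$, then $Y$, then the remaining variables is topological. The vector $\boldsymbol x$ has $n+1$ entries equal to $1$ and $n+1$ entries equal to $\delta$.

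Only the $H_v$ and $Y$ have descendants. Given the predecessors of such a node, each of its descendants has variance greater than one. So the first condition in (2) holds.

**Case 1: there is an independent set $I$ of size $k$.** Use the ordering
$$Z,\quad(H_u)_{u\notin I},\quad(W_v)_{v\in I},\quad(H_v)_{v\in I},\quad Y,\quad(W_u)_{u\notin I}.$$
Estimate $\xi$ by $Z/\lambda$. For $v\in I$, estimate $H_v$ by $2\big(W_v-MZ/\lambda-M\sum_{u\sim v}H_u\big)$. The resulting predictors show that the conditional variances in the six groups exceed $\lambda^2,\,1,\,\tfrac14,\,0,\,0,\,0$, respectively, by at most $8M^2\delta$ each. Therefore
$$\sum_jy_{\rho,j}\le\lambda^2+n-\tfrac34k+16M^3\delta\le n+1<\sum_jx_j,$$
and Assumption 1 fails.

**Case 2: there is no such set.** Let $\rho$ be non-topological. It suffices to find $n+1$ entries of $\boldsymbol y_\rho$ with sum at least $n+5/4$, because $x_{\max}=1$ and $\sum_jx_j\le n+5/4$.

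Deleting the $\eta$'s cannot increase the error of any linear predictor. It is therefore enough to prove this bound with $\delta=0$. We are done if some conditional variance is at least $M^2$, so assume that none is.

Each variable now consists of one distinguished coordinate from $H_1,\dots,H_n,\xi$, plus possibly other coordinates with coefficient $M$. The distinguished coordinate is $H_v$ for $H_v$ and $W_v$, and it is $\xi$ for $Y$ and $Z$.

We claim that every prefix of $\rho$ has the same span as a set of coordinates, which we call known. This follows by induction. The next variable must have all of its coordinates with coefficient $M$ known, since otherwise its conditional variance is at least $M^2$. It then reveals its distinguished coordinate, unless that is already known.

In particular, no $W_v$ appears before $\xi$ is known. If $Y$ revealed $\xi$, then all $H_v$ would precede $Y$, while $Z$ and all $W_v$ would follow it. The ordering would then be topological. So $Z$ reveals $\xi$, with conditional variance $\lambda^2$.

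Let $I$ be the set of $v$ for which $W_v$ reveals $H_v$. All neighbors of such a $v$ are known before $v$. Hence $I$ is independent, and $|I|\le k-1$. The conditional variances of the $n+1$ revealing variables sum to
$$\lambda^2+n-\tfrac34|I|\ge n+\tfrac54 .$$
Thus Assumption 1 holds exactly when the graph has no independent set of size $k$. ∎
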